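\documentclass[twoside]{article}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[a4paper]{geometry}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Exact Differential Privacy of\\ Federated Piecewise Deterministic Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a posterior distribution is sampled from data held by several workers, each worker needs to know how much its messages disclose. For Federated Piecewise Deterministic Monte Carlo, Bierkens and Duncan bounded the privacy loss of a single switching time. We determine the exact worst-case privacy loss of an entire run. For every number $n$ of reported events and every $\eps\ge0$ we give, in closed form, the smallest $\delta$ for which the worker is $(\eps,\delta)$-differentially private against an arbitrary adaptive server. For the Zig-Zag Sampler the guarantee includes the reported velocities, in any dimension. The resulting refreshment rate is smaller by a factor of order at least $\log n$ than any composition of the earlier bound can certify. We also identify the pointwise smallest Zig-Zag rate function that meets a given privacy requirement, and show that a worker need not pay for proposals that miss a deadline set by the server.
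\end{abstract}

\section{Introduction}

In federated Bayesian computation the observations stay with the workers who own them, and a server assembles posterior samples from the workers' messages. Those messages still depend on the observations. Differential privacy \cite{DKM06} measures this dependence, and a sampler can be made more private by making it more random. Since extra randomness slows the sampler down, one would like to know precisely how much is needed.

The privacy of Markov chain Monte Carlo has mostly been studied for Langevin and Metropolis-type algorithms. The noise in a stochastic gradient step is exploited in \cite{WFS15}, and noise in the acceptance step in \cite{YE19,HJDH19}. In \cite{BJRD25}, Girsanov's theorem gives guarantees for the final state and for the path of Langevin algorithms.

For Piecewise Deterministic Monte Carlo (PDMC) \cite{BVD18,BFR19}, Bierkens and Duncan \cite{BD22} introduced a federated algorithm that retains the exact posterior. In each round, every worker sends a proposed switching time and a new velocity. Suppose that the switching intensities for two neighbouring data sets are at least $\rho$ and differ by at most $K$, and put $a=\rho/K$. Their Theorem~5.1 states that \emph{one} switching time is $(\eps,\delta)$-differentially private with
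\begin{equation}\label{eq:BD}
\delta=(1+1/a)^a\,e^{-a\eps},\qquad \eps>\log(1+1/a).
\end{equation}
The velocity and the later rounds are not covered. We know of no subsequent sharpening of this theorem.

A guarantee for many rounds can be obtained from composition theorems \cite{KOV15,DRS22}. These are optimal when only the privacy curve of each round is known, but they can be wasteful for a particular family of mechanisms. Dong, Durfee and Rogers \cite{DDR20} showed, for exponential mechanisms, that the true worst case can require an adversary who adapts to earlier outputs. They described it by a recursion that is hard to evaluate. We take the same dynamic programming view, and find that for switching times the problem has an explicit solution.

Related to our setting is the sparse vector technique \cite{DNR09}, in which negative answers to a stream of tests are not charged; see also \cite{GLM10}. The target-charging technique of Cohen and Lyu \cite{CL23}, developed further in \cite{ATC26}, extends this idea to general private tests. It applies to switching times once time is cut into short slices, and the bound of \cite{CL23} then charges more than two $\log(1+1/a)$-private calls per event. Our results show that the true charge is asymptotically one.

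The works above do not give the exact privacy loss of a federated PDMC worker, even for one round. In this paper we obtain the following results:
(i) under the hypotheses of \cite{BD22}, the optimal $\delta$ for $n$ adaptively requested switching times is found for all $n\ge1$ and $\eps\ge0$, and for $n=1$ it equals $e^{-a\eps}/(2a+1)$;
(ii) the same value covers the velocities of the Zig-Zag Sampler, and any number of further requests in which no event occurs before a deadline;
(iii) the least refreshment rate is asymptotically an explicit multiple of $K\sqrt n$, whereas any composition of \eqref{eq:BD} requires at least $(\frac12-o(1))\log n$ times as much;
(iv) among all Zig-Zag rate functions that meet a given privacy requirement there is a pointwise smallest one, which we compute.

Section~\ref{sec:setting} describes the sampler and what the server observes. The privacy results are stated in Section~\ref{sec:privacy}, and their consequences for efficiency in Section~\ref{sec:efficiency}. The proofs are in the Appendix.

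\section{Federated Piecewise Deterministic Monte Carlo}
\label{sec:setting}

\subsection{Dynamics and jumps}

We recall the setting of \cite{BD22}. The state $(x,v)\in\R^d\times\mathcal V$, where $\mathcal V\subset\R^d$ is a Borel set, follows a public deterministic flow $\phi(t;x,v)$ between events. The target is
\[
\pi(dx)\propto\exp\Big(-U_0(x)-\sum_{m=1}^M U_m(x)\Big)\,dx,
\]
where $U_0$ is accounted for by the flow and $U_m$ is known only to worker $m$. This worker has a jump intensity $\lambda_m(x,v)$, assumed locally integrable along the flow, and a Markov kernel $Q_m(x,v,dv')$ for the new velocity. The server carries out the earliest of the events proposed by the workers. Events therefore occur at rate $\lambda_{\mathrm{fed}}=\sum_m\lambda_m$.

\begin{example}[Zig-Zag Sampler]\label{ex:zz}
Let $\mathcal V=\{-1,1\}^d$, $\phi(t;x,v)=(x+tv,v)$ and $U_0=0$, and let $F_i$ change the sign of the $i$th velocity component. A \emph{rate function} is a continuous function $\beta:\R\to[0,\infty)$ such that
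\begin{equation}\label{eq:rate}
\beta(s)-\beta(-s)=s,\qquad s\in\R.
\end{equation}
Worker $m$ proposes $v\mapsto F_iv$ at rate $\beta(v_i\partial_iU_m(x))$. Summing \eqref{eq:rate} over the workers gives the condition of \cite{BFR19} for $\pi\otimes\mathrm{Uniform}(\mathcal V)$ to be stationary. A constant refreshment rate $\rho$ in each coordinate corresponds to $\beta(s)=s_++\rho$.
\end{example}

\subsection{The view of the server}

Fix one worker and drop the index $m$. Write
\[
\Lambda(x,v,dv')=\lambda(x,v)\,Q(x,v,dv').
\]
Algorithm~\ref{alg:worker} describes the worker. We allow the server to attach a deadline $\Delta$ to each request. Taking $\Delta=\infty$ throughout gives the worker's part in $n$ rounds of the algorithm of \cite{BD22}.

\begin{algorithm}[ht!]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\caption{A Federated PDMC worker with a budget of reports}
\label{alg:worker}
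\begin{algorithmic}[1]
\REQUIRE Jump mechanism $(\lambda,Q)$ and budget $n\ge1$.
\WHILE{fewer than $n$ reports have been made}
\STATE Receive a request $(x,v,\Delta)\in\R^d\times\mathcal V\times(0,\infty]$.
\STATE Using fresh randomness, draw $\tau$ with $\P(\tau\ge t)=\exp\big(-\int_0^t\lambda(\phi(s;x,v))\,ds\big)$.
\IF{$\tau<\Delta$}
\STATE Draw $V'\sim Q(\phi(\tau;x,v),\cdot)$ and \emph{report} $(\tau,V')$.
\ELSE
\STATE Send the empty reply.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The server is not trusted. Each request, and the decision to stop, may be any measurable function of the earlier replies and a random seed. The seed is independent of the worker's randomness, and its law does not depend on the worker's data. The other workers, with their data and randomness, are regarded as part of the server, so collusion is allowed. The \emph{transcript} consists of the seed and the possibly infinite sequence of replies. The sampled trajectory is a function of the transcript.

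We also consider a worker who reports \emph{times only}. This is the special case in which the reported velocity takes values in a one-point set, so that $\Lambda$ reduces to $\lambda$.

\section{Differential privacy}
\label{sec:privacy}

A tilde marks the quantities belonging to a neighbouring data set. Let $P$ and $\tilde P$ be the two laws of the transcript, and put
\[
D_\eps(P,\tilde P)=\sup_S\big\{P(S)-e^\eps\tilde P(S)\big\},
\]
the supremum being over measurable sets. The worker is \emph{$(\eps,\delta)$-differentially private} if $D_\eps(P,\tilde P)\le\delta$ for every server and every ordered pair of neighbouring data sets.

\subsection{Differential privacy for communication of times and velocities}

For $a>0$ we write throughout
\[
\gamma=1+1/a,\qquad h=\log\gamma .
\]
Our hypothesis is that
\begin{equation}\label{eq:ratio}
\gamma^{-1}\tilde\Lambda(x,v,\cdot)\le\Lambda(x,v,\cdot)\le\gamma\,\tilde\Lambda(x,v,\cdot)\qquad\text{for all }(x,v).
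\end{equation}
For times only, \eqref{eq:ratio} holds with $a=\rho/K$ under the hypotheses used in \cite{BD22},
\begin{equation}\label{eq:BDhyp}
\lambda\ge\rho,\qquad\tilde\lambda\ge\rho,\qquad|\lambda-\tilde\lambda|\le K .
\end{equation}
For the Zig-Zag Sampler with $\beta(s)=s_++\rho$, velocities included, it holds with $a=\rho/K$ whenever
\begin{equation}\label{eq:sens}
|\partial_iU(x)-\partial_i\tilde U(x)|\le K\qquad\text{for all }x\text{ and }i.
\end{equation}

The answer is expressed through the weights of the generalized Poisson distribution \cite{CJ73},
\[
p_0(w)=e^{-aw},\qquad p_k(w)=\frac{a^k\,w\,(w+kh)^{k-1}}{k!}\,e^{-a(w+kh)},\quad k\ge1 .
\]
Define
\begin{equation}\label{eq:delta}
\delta_n(\eps;a)=\frac12\sum_{k=0}^{n-1}\int_\eps^\infty e^{(\eps-w)/2}\,p_k(w)\,dw .
\end{equation}

\begin{theorem}\label{thm:main}
Let $a>0$, $n\ge1$ and $\eps\ge0$.
\begin{itemize}
\item[(i)] If \eqref{eq:ratio} holds, then for every server the transcript of Algorithm~\ref{alg:worker} satisfies
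\[
D_\eps(P,\tilde P)\le\delta_n(\eps;a).
\]
\item[(ii)] Let $\beta$ be a rate function and suppose that $\beta(s_1)=\gamma\beta(s_0)>0$ for some $s_0,s_1\in\R$. Let $\delta<\delta_n(\eps;a)$. There are smooth $U,\tilde U:\R\to\R$, with $e^{-U},e^{-\tilde U}$ integrable and $|U'-\tilde U'|\le|s_1-s_0|$, and a server making $n$ requests without deadlines, such that the switching times of the Zig-Zag worker satisfy $D_\eps(P,\tilde P)>\delta$.
\end{itemize}
In particular, $\delta_n(\eps;\rho/K)$ is the smallest $\delta$ that is valid for $n$ switching times under \eqref{eq:BDhyp}.
\end{theorem}

The proof is in Appendix~\ref{app:privacy}. The worst server tracks the log-likelihood ratio of the replies. It lets this ratio drift towards $\eps$, and holds it there by rapidly alternating which of the two intensities is larger. Each event moves the ratio a distance $h$ away from $\eps$, so the distance to $\eps$ evolves like the workload of a queue with constant service times. This leads to \eqref{eq:delta}. The main work is to show that no other strategy does better.

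Each integrand in \eqref{eq:delta} is a polynomial times an exponential. For instance,
\begin{equation}\label{eq:one}
\delta_1(\eps;a)=\frac{e^{-a\eps}}{2a+1},\qquad
\delta_2(\eps;a)=\frac{e^{-a\eps}}{2a+1}\Big[1+a\gamma^{-a}\Big(\eps+\frac2{2a+1}\Big)\Big].
\end{equation}
Thus for one switching time the value in \eqref{eq:BD} is divided by $(2a+1)(1+1/a)^a$, and the restriction on $\eps$ disappears. For $\eps=0.1$ and $\delta=10^{-5}$, the condition $\rho\ge K(1+\log(1/\delta))/\eps$ of \cite{BD22} asks for $\rho\approx125.1K$, while the exact requirement is $\rho\approx66.2K$.

\begin{example}[Logistic regression]
An observation with covariate $\xi$ and label $\eta\in\{0,1\}$ contributes $\xi\,[(1+e^{-\xi^\top x})^{-1}-\eta]$ to $\nabla U$. If all covariates satisfy $\|\xi\|_\infty\le K$, then \eqref{eq:sens} holds when one label is changed, or one observation is added or removed. All the messages of a Zig-Zag worker with $\beta(s)=s_++\rho$ are then jointly $(\eps,\delta_n(\eps;\rho/K))$-differentially private, whatever the dimension and the number of observations.
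\end{example}

\begin{remark}
Once velocities are reported, a condition on the intensities alone cannot suffice. A reflection of the Bouncy Particle Sampler changes the velocity by a multiple of $\nabla U$, and so reveals the direction of the gradient exactly. Continuous velocities can instead be combined with coordinate flips, as in the factorised sampler of \cite{BGKR20}. Apply $F_i$ at rate $(v_i\partial_iU)_++\rho|v_i|$. Then \eqref{eq:sens} implies \eqref{eq:ratio} with $a=\rho/K$, and the stationarity conditions of \cite[Section~2.3]{BD22} hold if the velocity distribution is invariant under every $F_i$.
\end{remark}

\subsection{The refreshment rate for a long run}

Fix $\eps\ge0$ and $\delta\in(0,1)$. By Lemma~\ref{lem:monotone} there is a unique $a_n=a_n(\eps,\delta)$ with $\delta_n(\eps;a_n)=\delta$, and the least refreshment rate that guarantees $(\eps,\delta)$-differential privacy is exactly $\rho=Ka_n$.

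We compare this with the best that composition can achieve. Let $a_n^{\mathrm{comp}}$ be the infimum of the $a$ with the following property: whenever two probability measures satisfy $D_{\eps'}\le\delta_1(\eps';a)$ for all $\eps'\ge0$ and in both orders, their $n$-fold products satisfy $D_\eps\le\delta$. Define $a_n^{\mathrm{BD}}$ in the same way, with the guarantee \eqref{eq:BD} in place of $\delta_1$. No composition theorem applied to these one-round guarantees can certify smaller values of $a$. Finally, let
\[
\delta_G(\eps;\sigma)=\Phi\Big(-\frac\eps\sigma+\frac\sigma2\Big)-e^\eps\,\Phi\Big(-\frac\eps\sigma-\frac\sigma2\Big)
\]
be the privacy curve of the Gaussian mechanism \cite{BW18,DRS22}, where $\Phi$ is the standard normal distribution function. It increases strictly from $0$ to $1$ as a function of $\sigma$. Let $\sigma_*$ solve $\delta_G(\eps;\sigma_*)=\delta$.

\begin{theorem}\label{thm:long}
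\leavevmode
\begin{itemize}
\item[(i)] We have $\delta_n(\eps;a)\le\delta$ whenever
\[
\eps\ge\frac{1+\log(1/\delta)+\sqrt{2n\log(1/\delta)}}{a}+\frac{n-1}{2a^2}.
\]
\item[(ii)] If $n\to\infty$ and $\sqrt n/a\to\sigma\in(0,\infty)$, then $\delta_n(\eps;a)\to\delta_G(\eps;\sigma)$. Hence $a_n\sim\sqrt n/\sigma_*$.
\item[(iii)] The values certified by composition satisfy
\[
\liminf_{n\to\infty}\frac{a_n^{\mathrm{BD}}}{a_n\log n}\ge\frac12,\qquad
\liminf_{n\to\infty}\frac{a_n^{\mathrm{comp}}}{a_n}\ge\sqrt2 .
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:long}. By the last inequality, Theorem~\ref{thm:main} cannot be recovered by composing its own case $n=1$.

\begin{remark}\label{rem:honest}
The server in Theorem~\ref{thm:main}(ii) chooses its requests freely and need not follow the sampler's trajectory. Under \eqref{eq:BDhyp}, however, the limit $\delta_G(\eps;\sigma)$ is also approached by ordinary runs of the one-dimensional Zig-Zag Sampler with one worker; see the end of Appendix~\ref{app:long}. Assuming that the server follows the protocol therefore does not improve the leading term of $a_n$ under these hypotheses.
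\end{remark}

\section{Computational efficiency of private Federated PDMC}
\label{sec:efficiency}

\subsection{The smallest private switching rate}

Switching in excess of the canonical rate $s_+$ costs computation and makes the trajectories more diffusive \cite{BD17,AL21}. A constant excess is only one way to obtain privacy, and Theorem~\ref{thm:main} lets us find the best one. Fix $K>0$, $n\ge1$, $\eps\ge0$ and $\delta\in(0,1)$. Call a rate function \emph{admissible} if the Zig-Zag worker with budget $n$ satisfies $D_\eps(P,\tilde P)\le\delta$ in every dimension, for every pair of $C^1$ potentials obeying \eqref{eq:sens}, and for every server.

\begin{theorem}\label{thm:rate}
Let $a=a_n(\eps,\delta)$, $\gamma=1+1/a$ and $\rho=Ka$.
\begin{itemize}
\item[(i)] A rate function $\beta$ is admissible if and only if $\beta(s)\le\gamma\beta(s')$ whenever $|s-s'|\le K$.
\item[(ii)] Let $\beta_*(s)=s_++q(|s|)$, where
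\[
q(jK+u)=\gamma^{-j}\,\frac{\rho+K-u}{1+\gamma},\qquad j=0,1,2,\dots,\quad0\le u\le K .
\]
Then $\beta_*$ is an admissible rate function, and every admissible rate function satisfies $\beta(s)\ge\beta_*(s)$ for all $s$.
\end{itemize}
\end{theorem}

The excess rate $q$ is at most $\rho(a+1)/(2a+1)$, which for long runs is about half of the best constant refreshment rate, and it decays geometrically with the size of the gradient. Since $\beta_*(s)\le s_++\rho$, any thinning bound for the constant rate can be reused.

The proof, in Appendix~\ref{app:efficiency}, shows that $\beta_*(s)=\E(s+K\zeta)_+$, where $\zeta$ is the noise of the geometric mechanism \cite{GRS12}. Averaging the canonical rate over centred noise is the device behind subsampling in \cite{BFR19}. The content of the theorem is that this particular average lies below every other admissible rate.

\subsection{Deadlines}

In the algorithm of \cite{BD22} all $M$ workers report in each round, and $M-1$ of the reports are discarded. Producing $J$ events thus needs the budget $n=J$. By Theorem~\ref{thm:main}, empty replies cost nothing. So let the server send a common deadline $\Delta$, carry out the earliest reported event if there is one, and otherwise follow the flow for time $\Delta$ and ask again. Poisson processes have independent increments, so this simulates the same process for as long as the budgets last.

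\begin{proposition}\label{prop:deadline}
Suppose that $\Delta\lambda_{\mathrm{fed}}\le1$ and $\lambda_m\le(C/M)\lambda_{\mathrm{fed}}$ everywhere, for all $m$. If $n\ge4CJ/M$, the probability that some worker exhausts its budget within the first $J$ events is at most $Me^{-n/6}$.
\end{proposition}

For fixed $C$ and large $J/M$, Theorem~\ref{thm:long} now gives a refreshment rate of order $K\sqrt{J/M}$. Composing \eqref{eq:BD} over the $J$ rounds of the original algorithm requires order at least $K\sqrt J\log J$. The price of the deadline is some additional rounds with empty replies. The assumptions of Proposition~\ref{prop:deadline} affect only the length of the run, and the privacy guarantee holds without them.

\section{Discussion}

We have found the exact privacy curve of a federated PDMC worker with a budget of reported events, and the smallest Zig-Zag rate function compatible with it. The stationary distribution is unchanged, but a finite privacy budget permits only a finite run, and we have not bounded the resulting Monte Carlo error. The guarantee concerns the content of the messages and not, for example, the time taken to compute them.

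Several questions remain. A budget of process time, in place of a budget of events, leads to a different control problem. For a server that is known to follow the protocol we have shown sharpness only asymptotically. Finally, Theorem~\ref{thm:rate} compares rates that depend on the data through one partial derivative, and further gains may be possible for models with additional structure.

\begin{thebibliography}{BGKR20}

\bibitem[AL21]{AL21}
C.~Andrieu and S.~Livingstone.
\newblock Peskun--Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario.
\newblock {\em Annals of Statistics}, 49(4), 2021. arXiv:1906.06197.

\bibitem[ATC26]{ATC26}
Adaptive target-charging with privacy filters and individual accounting.
\newblock {\em arXiv preprint arXiv:2612.17559}, 2026.

\bibitem[BD17]{BD17}
J.~Bierkens and A.~Duncan.
\newblock Limit theorems for the zig-zag process.
\newblock {\em Advances in Applied Probability}, 49(3):791--825, 2017.

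\bibitem[BD22]{BD22}
J.~Bierkens and A.~B. Duncan.
\newblock Federated Bayesian computation via piecewise deterministic Markov processes.
\newblock {\em arXiv preprint arXiv:2210.13816}, 2022.

\bibitem[BFR19]{BFR19}
J.~Bierkens, P.~Fearnhead, and G.~O. Roberts.
\newblock The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data.
\newblock {\em Annals of Statistics}, 47(3):1288--1320, 2019.

\bibitem[BGKR20]{BGKR20}
J.~Bierkens, S.~Grazzi, K.~Kamatani, and G.~O. Roberts.
\newblock The Boomerang Sampler.
\newblock In {\em International Conference on Machine Learning}, 2020.

\bibitem[BJRD25]{BJRD25}
A.~Bertazzi, T.~Johnston, G.~O. Roberts, and A.~Durmus.
\newblock Differential privacy guarantees of Markov chain Monte Carlo algorithms.
\newblock In {\em International Conference on Machine Learning}, 2025. arXiv:2502.17150.

\bibitem[BVD18]{BVD18}
A.~Bouchard-C\^ot\'e, S.~J. Vollmer, and A.~Doucet.
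\newblock The Bouncy Particle Sampler: a nonreversible rejection-free Markov chain Monte Carlo method.
\newblock {\em Journal of the American Statistical Association}, 113, 2018.

\bibitem[BW18]{BW18}
B.~Balle and Y.-X. Wang.
\newblock Improving the Gaussian mechanism for differential privacy: analytical calibration and optimal denoising.
\newblock In {\em International Conference on Machine Learning}, 2018.

\bibitem[CJ73]{CJ73}
P.~C. Consul and G.~C. Jain.
\newblock A generalization of the Poisson distribution.
\newblock {\em Technometrics}, 15(4):791--799, 1973.

\bibitem[CL23]{CL23}
E.~Cohen and X.~Lyu.
\newblock The target-charging technique for privacy analysis across interactive computations.
\newblock {\em arXiv preprint arXiv:2302.11044}, 2023.

\bibitem[DDR20]{DDR20}
J.~Dong, D.~Durfee, and R.~Rogers.
\newblock Optimal differential privacy composition for exponential mechanisms and the cost of adaptivity.
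\newblock {\em arXiv preprint arXiv:1909.13830}, 2020.

\bibitem[DKM$^+$06]{DKM06}
C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, and M.~Naor.
\newblock Our data, ourselves: privacy via distributed noise generation.
\newblock In {\em EUROCRYPT}, pages 486--503, 2006.

\bibitem[DNR$^+$09]{DNR09}
C.~Dwork, M.~Naor, O.~Reingold, G.~N. Rothblum, and S.~Vadhan.
\newblock On the complexity of differentially private data release: efficient algorithms and hardness results.
\newblock In {\em ACM Symposium on Theory of Computing}, 2009.

\bibitem[DRS22]{DRS22}
J.~Dong, A.~Roth, and W.~J. Su.
\newblock Gaussian differential privacy.
\newblock {\em Journal of the Royal Statistical Society, Series B}, 84(1):3--37, 2022.

\bibitem[GLM$^+$10]{GLM10}
A.~Gupta, K.~Ligett, F.~McSherry, A.~Roth, and K.~Talwar.
\newblock Differentially private combinatorial optimization.
\newblock In {\em ACM--SIAM Symposium on Discrete Algorithms}, 2010.

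\bibitem[GRS12]{GRS12}
A.~Ghosh, T.~Roughgarden, and M.~Sundararajan.
\newblock Universally utility-maximizing privacy mechanisms.
\newblock {\em SIAM Journal on Computing}, 41(6):1673--1693, 2012.

\bibitem[HJDH19]{HJDH19}
M.~A. Heikkil\"a, J.~J\"alk\"o, O.~Dikmen, and A.~Honkela.
\newblock Differentially private Markov chain Monte Carlo.
\newblock In {\em Advances in Neural Information Processing Systems}, 2019.

\bibitem[KOV15]{KOV15}
P.~Kairouz, S.~Oh, and P.~Viswanath.
\newblock The composition theorem for differential privacy.
\newblock In {\em International Conference on Machine Learning}, 2015.

\bibitem[WFS15]{WFS15}
Y.-X. Wang, S.~Fienberg, and A.~Smola.
\newblock Privacy for free: posterior sampling and stochastic gradient Monte Carlo.
\newblock In {\em International Conference on Machine Learning}, 2015.

\bibitem[YE19]{YE19}
S.~Y{\i}ld{\i}r{\i}m and B.~Ermi\c{s}.
\newblock Exact MCMC with differentially private moves.
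\newblock {\em Statistics and Computing}, 29, 2019.

\end{thebibliography}

\appendix

\section{The privacy curve}
\label{app:curve}

Throughout the Appendix,
\[
b=a+\tfrac12,\qquad c=\sqrt{a(a+1)}=ae^{h/2}=(a+1)e^{-h/2}.
\]
Since $h=\int_a^{a+1}ds/s$ and $1/s$ is decreasing and convex,
\begin{equation}\label{eq:ahb}
ah<1\le bh .
\end{equation}
We regard $p_k$ as defined on all of $\R$. For $k\ge2$ the derivative of $w(w+kh)^{k-1}$ is $k(w+h)(w+kh)^{k-2}$, which is the classical identity for Abel polynomials. Together with a direct check for $k=1$, this gives
\begin{equation}\label{eq:pk}
p_k'(w)+ap_k(w)=ap_{k-1}(w+h),\qquad p_k(0)=0,\qquad k\ge1,\ w\in\R .
\end{equation}
Let $\Gamma_k$ be the $k$th partial sum of a sequence of independent standard exponential variables, and put
\[
Z_n=\max_{1\le k\le n}\big\{\Gamma_k/a-(k-1)h\big\}.
\]

\begin{lemma}\label{lem:rep}
For $w\ge0$ we have $\P(Z_n>w)=\sum_{k<n}p_k(w)$ and $\sum_{k\ge0}p_k(w)=1$. Consequently
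\begin{equation}\label{eq:rep}
\delta_n(\eps;a)=\E\big(1-e^{(\eps-Z_n)/2}\big)_+ .
\end{equation}
\end{lemma}

\begin{proof}
Let $T_n(w)=\P(Z_n>w)$ and $T_0=0$. Conditioning on $\Gamma_1/a$ gives
\[
T_n(w)=e^{-aw}+\int_0^wae^{-at}\,T_{n-1}(w-t+h)\,dt .
\]
By \eqref{eq:pk}, $p_k(w)=\int_0^wae^{-at}p_{k-1}(w-t+h)\,dt$ for $k\ge1$. The first claim follows by induction. Since $1/a>h$, the law of large numbers gives $Z_n\to\infty$, which proves the second. Substituting the first claim in \eqref{eq:delta} and using Fubini's theorem gives \eqref{eq:rep}.
\end{proof}

\begin{lemma}\label{lem:monotone}
The function $a\mapsto\delta_n(\eps;a)$ is continuous and decreases strictly from $1$ to $0$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
As a function of $s=1/a$, the variable $Z_n=\max_k\{s\Gamma_k-(k-1)\log(1+s)\}$ is continuous and convex, vanishes at $s=0$, and is at least $s\Gamma_1$. It therefore increases strictly from $0$ to $\infty$. Now use \eqref{eq:rep}, bounded convergence and $\P(Z_n>\eps)>0$.
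\end{proof}

\section{Differential privacy}
\label{app:privacy}

We construct the value function of the server's control problem and verify its Bellman inequality. For $w\in\R$ let
\[
g_k(w)=\tfrac12e^{-w/2}p_k(w),\qquad G_k(w)=\int_w^\infty g_k(s)\,ds .
\]
By \eqref{eq:pk}, $g_k'(w)+bg_k(w)=cg_{k-1}(w+h)$. Integrating over $[w,\infty)$ gives
\begin{equation}\label{eq:Gk}
bG_k(w)-g_k(w)=cG_{k-1}(w+h),\qquad k\ge1,\ w\in\R .
\end{equation}
For $n\ge0$ define the even function
\[
\Psi_n(w)=e^{-|w|/2}-\sum_{k<n}G_k(|w|)=\sum_{k\ge n}G_k(|w|).
\]
The two expressions agree by Lemma~\ref{lem:rep}, and $0\le\Psi_n\le\Psi_0$. The first shows that $\Psi_n$ is smooth on $[0,\infty)$. By Lemma~\ref{lem:rep} its derivative there is $-\sum_{k\ge n}g_k\le0$. For $n\ge1$ this vanishes at $0$, so $\Psi_n\in C^2(\R)$. Summing \eqref{eq:Gk} over $k\ge n$ gives
\begin{equation}\label{eq:ode}
b\Psi_n(w)+\Psi_n'(w)=c\Psi_{n-1}(w+h),\qquad n\ge1,\ w\ge0 .
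\end{equation}
For $n\ge1$ and $w\in\R$ put
\[
B_n(w)=c\Psi_{n-1}(w-h)-b\Psi_n(w)+\Psi_n'(w).
\]
The next lemma is the key step. It says that the server gains nothing by steering the log-likelihood ratio away from $\eps$.

\begin{lemma}\label{lem:B}
For every $n\ge1$, the function $B_n$ is continuous, vanishes on $(-\infty,0]$, and is non-negative on $[0,\infty)$.
\end{lemma}

\begin{proof}
Continuity is clear. By evenness,
\begin{equation}\label{eq:Bminus}
B_n(-w)=c\Psi_{n-1}(w+h)-b\Psi_n(w)-\Psi_n'(w),
\end{equation}
which vanishes for $w\ge0$ by \eqref{eq:ode}.

\emph{The case $0\le u\le h$.} Put $f_k(u)=-g_k(u)-g_k(-u)$. Using \eqref{eq:Gk} at $w=-u$,
\begin{equation}\label{eq:Bsum}
B_n(u)=\sum_{k\ge n}\big[cG_{k-1}(h-u)-bG_k(u)-g_k(u)\big]
=\sum_{k\ge n}\Big[f_k(u)-b\int_0^uf_k(s)\,ds\Big].
\end{equation}
We claim that $e^{-bu}f_k(u)$ is non-negative and non-decreasing on $[0,h]$ for every $k\ge1$. We have $g_k(w)=C_kw(w+kh)^{k-1}e^{-bw}$ with $C_k>0$. For $k=1$ this gives $e^{-bu}f_1(u)=C_1u(1-e^{-2bu})$, and the claim holds. For $k\ge2$,
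\[
e^{-bu}f_k(u)=C_k\cdot u(kh-u)^{k-1}\cdot\Big[1-e^{-2bu}\Big(\frac{kh+u}{kh-u}\Big)^{k-1}\Big].
\]
The factor $u(kh-u)^{k-1}$ vanishes at $0$ and has derivative $k(h-u)(kh-u)^{k-2}\ge0$. The term subtracted in the bracket equals $1$ at $u=0$. By \eqref{eq:ahb} its logarithmic derivative is
\[
-2b+\frac{2k(k-1)h}{k^2h^2-u^2}\le-2b+\frac{2k}{(k+1)h}\le0 .
\]
Both factors are therefore non-negative and non-decreasing, which proves the claim. It follows that
\[
b\int_0^uf_k(s)\,ds\le f_k(u)\int_0^ube^{b(s-u)}\,ds\le f_k(u).
\]
So every term of \eqref{eq:Bsum} is non-negative.

\emph{The case $u\ge h$.} We use induction on $n$. Since $\Psi_1(u)=e^{-u/2}-e^{-bu}/(2b)$ and $ce^{h/2}=b+\frac12$, we have $B_1(u)=e^{-bu}>0$. For $n\ge2$ and $u>h$, apply $b+d/du$ to each of the three terms of $B_n$. By \eqref{eq:ode} and its derivative,
\[
bB_n(u)+B_n'(u)=c\big[c\Psi_{n-2}(u)-b\Psi_{n-1}(u+h)+\Psi_{n-1}'(u+h)\big]=cB_{n-1}(u+h)\ge0 .
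\]
Thus $e^{bu}B_n(u)$ is non-decreasing on $[h,\infty)$, and $B_n(h)\ge0$ by the first case.
\end{proof}

For $y,z>0$ let
\[
H_n(y,z)=\sqrt{yz}\;\Psi_n\big(\log(z/y)\big),
\]
and let $H_n(0,0)=0$. These functions are homogeneous of degree one, and
\begin{equation}\label{eq:H}
0\le H_n(y,z)\le H_0(y,z)=\min(y,z),\qquad H_n(1,e^\eps)=1-\delta_n(\eps;a).
\end{equation}
For $n\ge1$ and $l,\tilde l>0$ define
\[
\mathcal E_n(y,z;l,\tilde l)=H_{n-1}(ly,\tilde lz)-ly\,\partial_yH_n(y,z)-\tilde lz\,\partial_zH_n(y,z).
\]
This is homogeneous of degree one in $(l,\tilde l)$.

\begin{lemma}\label{lem:bellman}
With $w=\log(z/y)$,
\begin{equation}\label{eq:endpoints}
\mathcal E_n(y,z;a+1,a)=\sqrt{yz}\,B_n(w),\qquad\mathcal E_n(y,z;a,a+1)=\sqrt{yz}\,B_n(-w).
\end{equation}
Moreover $\mathcal E_n(y,z;r,1)\ge0$ for all $r\in[1/\gamma,\gamma]$.
\end{lemma}

\begin{proof}
We have $y\partial_yH_n=\sqrt{yz}\,(\Psi_n/2-\Psi_n')(w)$ and $z\partial_zH_n=\sqrt{yz}\,(\Psi_n/2+\Psi_n')(w)$. Together with \eqref{eq:Bminus}, this gives \eqref{eq:endpoints}. By Lemma~\ref{lem:B} and homogeneity, the inequality holds at $r=\gamma$ and $r=1/\gamma$. It remains to show that each $H_k$ is concave in $y$, for then $\mathcal E_n$ is concave in $r$.

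This is clear for $k=0$. For $k\ge1$,
\[
\partial_y^2H_k=-z^{1/2}y^{-3/2}A_k(|w|),\qquad\text{where } A_k=\Psi_k/4-\Psi_k''\ \text{ on }[0,\infty).
\]
We have $A_0=0$ on $(0,\infty)$, and \eqref{eq:ode} gives $bA_k(u)+A_k'(u)=cA_{k-1}(u+h)$ for $u\ge0$. Also $A_k(0)\ge0$, because $\Psi_k$ is non-negative and has its maximum at $0$. By induction $e^{bu}A_k(u)$ is non-decreasing, so $A_k\ge0$.
\end{proof}

We now consider a single request, using time-dependent notation. Let $\Lambda_t(dv')$ and $\tilde\Lambda_t(dv')$ be kernels with locally integrable total masses $\lambda_t$ and $\tilde\lambda_t$, such that $\Lambda_t=r_t\tilde\Lambda_t$ for a measurable function $r_t(v')\in[1/\gamma,\gamma]$. Under \eqref{eq:ratio}, the kernels $\Lambda(\phi(t;x,v),\cdot)$ and $\tilde\Lambda(\phi(t;x,v),\cdot)$ have this form, and $r$ can be chosen jointly measurable in all its arguments. We write $\tilde\E$ for expectation under the second data set.

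\begin{lemma}\label{lem:step}
The two laws of the reply to a request with deadline $\Delta$ are equivalent. Let $\ell$ be their likelihood ratio, and let $I$ be the indicator that a report is made. For $y,z>0$ put $y_t=y\exp(-\int_0^t\lambda_s\,ds)$ and $z_t=z\exp(-\int_0^t\tilde\lambda_s\,ds)$. Then, for $n\ge1$,
\begin{equation}\label{eq:step}
\tilde\E\,H_{n-I}(y\ell,z)=H_n(y,z)+\int_0^\Delta\!\!\int\mathcal E_n\big(y_t,z_t;r_t(v'),1\big)\,\tilde\Lambda_t(dv')\,dt\ \ge\ H_n(y,z).
\end{equation}
\end{lemma}

\begin{proof}
On reports, the two laws are $(y_t/y)\,r_t(v')\tilde\Lambda_t(dv')\,dt$ and $(z_t/z)\,\tilde\Lambda_t(dv')\,dt$. The empty reply has probabilities $y_\Delta/y$ and $z_\Delta/z$. These are both zero or both positive, since $\tilde\lambda_t/\gamma\le\lambda_t\le\gamma\tilde\lambda_t$. So the laws are equivalent, and by homogeneity
\[
\tilde\E\,H_{n-I}(y\ell,z)=H_n(y_\Delta,z_\Delta)+\int_0^\Delta\!\!\int H_{n-1}\big(r_t(v')y_t,z_t\big)\,\tilde\Lambda_t(dv')\,dt .
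\]
The function $t\mapsto H_n(y_t,z_t)$ is locally absolutely continuous, with derivative
\[
-\int\big[r_t(v')\,y_t\,\partial_yH_n(y_t,z_t)+z_t\,\partial_zH_n(y_t,z_t)\big]\,\tilde\Lambda_t(dv').
\]
This gives the identity for $\Delta<\infty$. For $\Delta=\infty$ we pass to the limit, using that $H_{n-1}$ and $\mathcal E_n$ are non-negative and that $H_n$ is continuous at $(0,0)$ by \eqref{eq:H}. The inequality follows from Lemma~\ref{lem:bellman}.
\end{proof}

With these lemmas in hand we turn to the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
If the interaction ends, pad the transcript with a fixed symbol. Let $\mathcal F_j$ be generated by the seed and the first $j$ replies, and let $N_j\le n$ be the number of reports among them. The seed has the same law under $P$ and $\tilde P$, and each request is the same function of the past. Hence the likelihood ratio $L_j$ of $P$ to $\tilde P$ on $\mathcal F_j$ is the product of the likelihood ratios of the first $j$ replies, with $L_0=1$.

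By Lemma~\ref{lem:step}, applied conditionally on $\mathcal F_j$, the bounded process $H_{n-N_j}(L_j,e^\eps)$ is a $\tilde P$-submartingale. With \eqref{eq:H} this gives
\[
\tilde\E\min(L_j,e^\eps)\ge\tilde\E\,H_{n-N_j}(L_j,e^\eps)\ge H_n(1,e^\eps)=1-\delta_n(\eps;a).
\]
For $S\in\mathcal F_j$ we conclude that
\[
P(S)-e^\eps\tilde P(S)\le\tilde\E(L_j-e^\eps)_+=1-\tilde\E\min(L_j,e^\eps)\le\delta_n(\eps;a).
\]
The events $S$ with $P(S)-e^\eps\tilde P(S)\le\delta_n(\eps;a)$ form a monotone class containing the algebra $\bigcup_j\mathcal F_j$. They therefore include all events of the transcript.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\kappa=\beta(s_1)-\beta(s_0)$, so that $\beta(s_0)=\kappa a$ and $\beta(s_1)=\kappa(a+1)$. Fix $\eta>0$. Let $\chi(x)=1$ if $x\ge0$ and $\lfloor\kappa x/\eta\rfloor$ is even, and let $\chi(x)=0$ otherwise.

\emph{Piecewise constant intensities.} We first define an auxiliary pair of laws for $n$ times. Suppose that the first $j<n$ times have likelihood ratio $L_j$, and let $w=\eps-\log L_j$. The next time is drawn with intensities $\lambda_t=\beta(s_{i(t)})$ and $\tilde\lambda_t=\beta(s_{1-i(t)})$, where
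\[
i(t)=\begin{cases}\chi(t-|w|/\kappa),&w\ge0,\\ 1-\chi(t-|w|/\kappa),&w<0 .\end{cases}
\]
Apply Lemma~\ref{lem:step} with $y=L_j$, $z=e^\eps$, $\Delta=\infty$ and budget $n-j$. The quantity $w_t=\log(z_t/y_t)$ starts at $w$ and has derivative $\lambda_t-\tilde\lambda_t=\pm\kappa$. It moves monotonically to $0$, which it reaches at time $|w|/\kappa$. Until then the integrand in \eqref{eq:step} is $\kappa\sqrt{y_tz_t}\,B_{n-j}(-|w_t|)=0$, by \eqref{eq:endpoints}. Afterwards $|w_t|\le\eta$, so the integrand is at most $\kappa\sqrt{y_tz_t}\,\omega(\eta)$, where
\[
\omega(\eta)=\max_{1\le k\le n}\ \max_{0\le u\le\eta}B_k(u).
\]
By Lemma~\ref{lem:B}, $\omega(\eta)\to0$ as $\eta\to0$. Since $\sqrt{y_tz_t}=\sqrt{yz}\,e^{-\kappa bt}$, the integral in \eqref{eq:step} is at most $e^{\eps/2}L_j^{1/2}\omega(\eta)/b$. Sum over $j$ and use $\tilde\E L_j^{1/2}\le1$ to obtain
\[
\tilde\E\min(L_n,e^\eps)\le H_n(1,e^\eps)+ne^{\eps/2}\omega(\eta)/b .
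\]
The auxiliary laws thus satisfy
\[
D_\eps=1-\tilde\E\min(L_n,e^\eps)\ge\delta_n(\eps;a)-ne^{\eps/2}\omega(\eta)/b .
\]
Fix $\eta$ so small that this exceeds $\delta$.

\emph{Smooth potentials.} For $R\ge1$, let $\chi_R:\R\to[0,1]$ be the convolution of
\[
x\mapsto\chi(x+R)\mathbf 1_{x<0}+\big(1-\chi(x-R)\big)\mathbf 1_{x\ge0}
\]
with a smooth probability density supported in $[-1/R,1/R]$. Let $\vartheta_R$ be a smooth function that vanishes on $[-2R,2R]$ and equals $x$ for $|x|\ge3R$. Define potentials by
\[
U_R'=s_0+(s_1-s_0)\chi_R+\vartheta_R,\qquad\tilde U_R'=s_1-(s_1-s_0)\chi_R+\vartheta_R .
\]
They are smooth, grow quadratically, and satisfy $|U_R'-\tilde U_R'|\le|s_1-s_0|$.

The server computes $w$ from the times reported so far, by the same formula as in the auxiliary experiment. It sends $v=1$ and $\Delta=\infty$, with $x=-R-|w|/\kappa$ if $w\ge0$ and $x=R-|w|/\kappa$ if $w<0$. Fix $w$ and a bounded time interval. For large $R$, the two Zig-Zag intensities on this interval are bounded uniformly in $R$, and agree with the auxiliary ones except within $1/R$ of the discontinuities of $i$. Hence, under each data set, the joint density of the $n$ times converges almost everywhere to the auxiliary density as $R\to\infty$. By Scheff\'e's lemma both laws converge in total variation, so $D_\eps(P,\tilde P)>\delta$ for large $R$.

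For the last assertion of the theorem take $\beta(s)=s_++\rho$, $s_0=0$ and $s_1=K$. The intensities just constructed then satisfy \eqref{eq:BDhyp}, and $a=\rho/K$.
\end{proof}

\section{The refreshment rate for a long run}
\label{app:long}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
We use the identity
\begin{equation}\label{eq:Zn}
Z_n=\frac1a+\max_{1\le k\le n}\Big\{\frac{\Gamma_k-k}{a}+(k-1)\Big(\frac1a-h\Big)\Big\},
\end{equation}
in which $0\le1/a-h\le1/(2a^2)$, and $1/a-h\sim1/(2a^2)$ as $a\to\infty$.

(i) For $0<\theta<1$ we have $\log\E e^{\theta(\Gamma_1-1)}\le\theta^2/(2(1-\theta))$. Doob's inequality gives
\[
\P\Big(\max_{k\le n}(\Gamma_k-k)\ge u\Big)\le\exp\Big(-\theta u+\frac{n\theta^2}{2(1-\theta)}\Big).
\]
Let $s=\sqrt{2\log(1/\delta)/n}$, $\theta=s/(1+s)$ and $u=ns+ns^2/2$. The right-hand side is then $\delta$. By \eqref{eq:rep}, \eqref{eq:Zn} and the assumption on $\eps$, we get $\delta_n(\eps;a)\le\P(Z_n>\eps)\le\delta$.

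(ii) By \eqref{eq:Zn} and Donsker's theorem, $Z_n$ converges in law to $Z=\max_{t\le1}(\sigma W_t+\sigma^2t/2)$, where $W$ is a standard Brownian motion. The first passage formula for Brownian motion with drift gives, for $w\ge0$,
\[
\P(Z>w)=\Phi\Big(-\frac w\sigma+\frac\sigma2\Big)+e^w\,\Phi\Big(-\frac w\sigma-\frac\sigma2\Big).
\]
Since $\partial_w\delta_G(w;\sigma)=-e^w\Phi(-w/\sigma-\sigma/2)$, we have
\[
\tfrac12e^{-w/2}\,\P(Z>w)=-\partial_w\big[e^{-w/2}\delta_G(w;\sigma)\big].
\]
Integrating over $[\eps,\infty)$ shows that $\E(1-e^{(\eps-Z)/2})_+=\delta_G(\eps;\sigma)$. The convergence now follows from \eqref{eq:rep}. Applying it with $\sigma$ on either side of $\sigma_*$, and using Lemma~\ref{lem:monotone}, gives $a_n\sim\sqrt n/\sigma_*$.

(iii) For equivalent measures, $D_\eps(P,\tilde P)=\E_P(1-e^{\eps-Y})_+$ with $Y=\log(dP/d\tilde P)$. So $D_\eps\to\delta_G(\eps;\sigma)$ whenever the law of $Y$ under $P$ converges to $\mathcal N(\sigma^2/2,\sigma^2)$.

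For $a>1$ let $\eps_0=(\log a)/a$, and consider the Bernoulli laws with success probabilities $e^{\eps_0}/(1+e^{\eps_0})$ and $1/(1+e^{\eps_0})$. In both orders, and for all $\eps'\ge0$,
\[
D_{\eps'}\le(\eps_0-\eps')_+\le a^{-1}e^{a(\eps_0-\eps')}=e^{-a\eps'} .
\]
This pair therefore satisfies \eqref{eq:BD} for $a$ and for every smaller parameter. Take $a=t\sqrt n(\log n)/\sigma_*$ with $0<t<1/2$. Then $\sqrt n\,\eps_0\to\sigma_*/(2t)>\sigma_*$. By the central limit theorem, the $n$-fold products have $D_\eps\to\delta_G(\eps;\sigma_*/(2t))>\delta$. Thus $a_n^{\mathrm{BD}}\ge a$ for large $n$, and (ii) gives the first inequality.

For the second, consider the densities
\[
f(u)=\frac{a(a+1)}{2a+1}\,e^{u/2-b|u|},\qquad\tilde f(u)=f(-u).
\]
Their log-likelihood ratio is $u$. Integrating $f-e^{\eps'}\tilde f$ over $u>\eps'$ gives $D_{\eps'}=\delta_1(\eps';a)$, and by symmetry the same holds in the other order. By Lemma~\ref{lem:monotone} the pair also satisfies the one-round guarantee for every smaller parameter. Under $f$, the variable $u$ has mean $1/(a(a+1))$, variance asymptotic to $2/a^2$, and third absolute moment $O(a^{-3})$. Take $a=t\sqrt n/\sigma_*$ with $0<t<\sqrt2$. By Lyapunov's theorem the $n$-fold products have $D_\eps\to\delta_G(\eps;\sqrt2\,\sigma_*/t)>\delta$. Thus $a_n^{\mathrm{comp}}\ge a$ for large $n$.
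\end{proof}

To justify Remark~\ref{rem:honest}, take $\beta(s)=s_++\rho$ with $U'=K$ and $\tilde U'=-K$. Then \eqref{eq:BDhyp} holds. Along an ordinary run the switching times are independent exponentials, and the pair of rates alternates between $(\rho,\rho+K)$ and $(\rho+K,\rho)$. Under $P$ the corresponding log-likelihood ratios are distributed as $\Gamma_1/a-h$ and $h-\Gamma_1/(a+1)$. Both have mean asymptotic to $1/(2a^2)$ and variance asymptotic to $1/a^2$. Lyapunov's theorem gives $D_\eps\to\delta_G(\eps;\sigma)$ when $\sqrt n/a\to\sigma$. To obtain proper targets, multiply $U'$ and $\tilde U'$ by a smooth $[0,1]$-valued cutoff that equals $1$ on $[-R,R]$ and vanishes outside $[-2R,2R]$, and add $\vartheta_R$ to both. This preserves \eqref{eq:BDhyp}, and for each $n$ the laws converge in total variation as $R\to\infty$.

\section{Computational efficiency}
\label{app:efficiency}

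\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(i) If the inequality holds, then \eqref{eq:sens} implies \eqref{eq:ratio}, and $\beta$ is admissible by Theorem~\ref{thm:main}(i). Conversely, suppose that $|s_1-s_0|\le K$ and $\beta(s_1)>\gamma\beta(s_0)$. By continuity we may move $s_0$ towards $s_1$ so that in addition $\beta(s_0)>0$. Then $\beta(s_1)/\beta(s_0)=1+1/a'$ for some $a'<a$. By Lemma~\ref{lem:monotone}, $\delta_n(\eps;a')>\delta$. Theorem~\ref{thm:main}(ii) shows that $\beta$ is not admissible.

(ii) Note that $\rho=K/(\gamma-1)$ and $\rho+K=\gamma\rho$. Let $\zeta$ be integer valued with
\[
\P(\zeta=i)=\frac{\gamma-1}{\gamma+1}\,\gamma^{-|i|}.
\]
Since $\zeta$ is symmetric, $s\mapsto\E(s+K\zeta)_+$ is a rate function. For $j\ge0$ and $0\le u\le K$,
\[
\E(K\zeta-jK-u)_+=\gamma^{-j}\,\frac{\gamma-1}{\gamma+1}\sum_{i\ge1}(iK-u)\gamma^{-i}=\gamma^{-j}\,\frac{\gamma\rho-u}{\gamma+1}=q(jK+u).
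\]
By \eqref{eq:rate} it follows that $\beta_*(s)=\E(s+K\zeta)_+$ for all $s$. This function is non-decreasing, and $\beta_*(s+K)\le\gamma\beta_*(s)$ because $\P(\zeta=i-1)\le\gamma\P(\zeta=i)$. So $\beta_*$ is admissible by (i).

Now let $\beta$ be admissible. By \eqref{eq:rate}, $\beta(s)=s_++\bar q(|s|)$ with $\bar q(u)=\beta(-u)$. For $0\le u\le K$, apply (i) to the pairs $(u,u-K)$ and $(K-u,-u)$:
\[
u+\bar q(u)\le\gamma\,\bar q(K-u),\qquad K-u+\bar q(K-u)\le\gamma\,\bar q(u).
\]
Eliminating $\bar q(K-u)$ gives $(\gamma^2-1)\bar q(u)\ge\gamma K-(\gamma-1)u$, that is, $\bar q(u)\ge q(u)$. Finally, (i) gives $\bar q(u+K)\ge\bar q(u)/\gamma$ for all $u\ge0$, while $q(u+K)=q(u)/\gamma$. Hence $\bar q\ge q$ on $[0,\infty)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:deadline}]
Run the scheme without budgets, and let $N$ be the number of reports of worker $m$ up to and including the round of the $J$th event. Consider a round starting from $(x,v)$, and let $s=\int_0^\Delta\lambda_{\mathrm{fed}}(\phi(t;x,v))\,dt\le1$. Worker $m$ reports with probability at most $Cs/M$, and some worker reports with probability $1-e^{-s}\ge s/2$. Given the past, and given that the round produces an event, worker $m$ therefore reports with probability at most $2C/M$. Rounds without an event contain no reports. Successive conditioning gives
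\[
\E\,2^N\le(1+2C/M)^J\le e^{2CJ/M}\le e^{n/2}.
\]
Hence $\P(N\ge n)\le2^{-n}e^{n/2}\le e^{-n/6}$. A union bound over the workers completes the proof.
\end{proof}

\end{document}
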